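\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Confidence Boosting for Heavy-Tailed Losses\\ through Bagged PAC-Bayes Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PAC-Bayes bounds for heavy-tailed losses reach confidence $1-\delta$ by adding $\log(1/\delta)$ to a complexity term. For an arbitrary learning problem, the standard method multiplies the sample size by $\log(1/\delta)$ instead. We show that the true worst-case price is a factor $\sqrt{\log(1/\delta)}$. Assuming only bounded second moments, any learner that succeeds with probability $3/4$ from $m$ iid observations yields a PAC-Bayesian learner that succeeds with probability $1-\delta$ from $O(m\sqrt{\log(1/\delta)}+\log(1/\delta))$ observations, at fixed accuracy. We construct problems on which no algorithm does better. The proof rests on a finite de Finetti inequality for rare events. We also prove that the additive form is universal under martingale dependence: any two-sided generalisation bound with a data-free penalty that holds with probability $3/4$ for dependent data can be given a sub-Gaussian confidence term.
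\end{abstract}

\section{Introduction}

A central aim of learning with heavy-tailed losses is to obtain, from second moments alone, the guarantees available for light tails. The usual target is an error of order
\begin{equation}\label{eq:additive}
\sqrt{\frac{v\,(\text{complexity}+\log(1/\delta))}{n}}
\end{equation}
with probability $1-\delta$, where $n$ is the sample size and $v$ bounds the second moments. Complexity and confidence are paid for separately. Bounds of this type are known for the mean of a real variable \citep{catoni} and of a random vector \citep{lma}. For classes of functions they hold with Rademacher or Gaussian averages as the complexity \citep{lmb,or,bm}.

PAC-Bayes theory provides such bounds with a Kullback--Leibler divergence as the complexity. After \citet{holland} and \citet{ks} treated independent data, \citet{hg} showed with supermartingales that conditional second moments suffice under arbitrary dependence; see also \citet{cwr}.

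Each of these results concerns one notion of complexity, which may far exceed the real difficulty of the problem. We ask what second moments guarantee when the complexity is the real difficulty, that is, the number of observations needed to succeed with probability $3/4$. We begin with the two existing ways of reaching high confidence.

\subsection{Understanding confidence: two familiar routes}

Consider a set $\Hc$ of predictors, a standard Borel data space $\Zc$ and a measurable loss $\ell:\Hc\times\Zc\to[0,\infty)$. For a law $\mu$ on $\Zc$ we write $R_\mu(h)=\E_{z\sim\mu}[\ell(h,z)]$ and $R_\mu^*=\inf_hR_\mu(h)$. A \emph{posterior} is a probability $Q$ on $\Hc$. Risks and their estimates extend to posteriors by averaging, as in $R_\mu(Q)=\E_{h\sim Q}[R_\mu(h)]$. Our only assumption on the data is that its law belongs, for some $v>0$, to
\[
\Dc_v=\Big\{\mu:\ \sup_{h\in\Hc}\E_{z\sim\mu}[\ell(h,z)^2]\le v\Big\}.
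\]

\subsubsection{The additive route}

The following lemma is a standard PAC-Bayes bound. It damps large losses by a logarithm, following \citet{catoni} and \citet{sakhi}.

\begin{lemma}\label{l:pb}
Let $z_1,\dots,z_n$ be iid with law $\mu\in\Dc_v$, let $P$ be a prior on $\Hc$ that does not depend on them, and let $\lambda,L>0$. Put $\hat R(h)=\frac1{\lambda n}\sum_{i=1}^n\log(1+\lambda\ell(h,z_i))$. With probability at least $1-2e^{-L}$, every posterior $Q$ with $\KL(Q,P)<\infty$ satisfies
\[
-\frac{\KL(Q,P)+L}{\lambda n}\le R_\mu(Q)-\hat R(Q)\le\frac{\KL(Q,P)+L}{\lambda n}+\lambda v .
\]
\end{lemma}

\begin{proof}
Fix $h$. We have $\E[1+\lambda\ell]\le e^{\lambda R_\mu}$ and $\E[(1+\lambda\ell)^{-1}]\le1-\lambda R_\mu+\lambda^2v\le e^{-\lambda R_\mu+\lambda^2v}$. So $e^{\lambda n(\hat R-R_\mu)}$ and $e^{\lambda n(R_\mu-\hat R-\lambda v)}$ have mean at most one. Average over $h\sim P$, then apply Markov's inequality and the change of measure inequality.
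\end{proof}

\subsubsection{The multiplicative route}

Suppose instead that we only have a learner that succeeds with probability $3/4$ from $m$ observations. We can run it on about $\log(1/\delta)$ disjoint samples and select one output by robust validation. At accuracy $\eps$ this uses
\begin{equation}\label{eq:mult}
O\Big(m\log\frac1\delta+\frac v{\eps^2}\log\frac1\delta\Big)
\end{equation}
observations. This device goes back to \citet{ny} and \citet{hklw}. It is used in the general learning setting \citep{ssss} and in many methods for heavy tails \citep{minsker,hs,ddxz}. To our knowledge, every reduction that covers arbitrary problems under a moment assumption pays the full factor $\log(1/\delta)$.

The gap between \eqref{eq:additive} and \eqref{eq:mult} raises three questions.

\paragraph{Is the factor $\log(1/\delta)$ ever needed?} It is not. A factor $\sqrt{\log(1/\delta)}$ suffices for every problem.

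\paragraph{Can the factor always be removed?} It cannot. Some problems with bounded second moments require $\sqrt{\log(1/\delta)}$, whatever the algorithm.

\paragraph{What changes for dependent data?} A generalisation bound that is valid for all dependent data, as those of \citet{hg} are, can always be put in additive form.

\subsection{Originality of our approach}

We run the learner on all subsamples of size $m$ and use the average output as a PAC-Bayes prior. This is a form of bagging \citep{breiman}. The usual analysis of such an average is the inequality of \citet{hoeffding} for U-statistics, as in \citet{qian}. It gives a failure probability $e^{-\Omega(n/m)}$, the same as for disjoint samples. We obtain the exponent $(n/m)^2$.

To do so we condition the sample on failure, an idea of \citet{csiszar} and \citet{marton}. The conditioned sample is exchangeable and has small relative entropy. By the next lemma, its subsamples look like iid samples from a random nearby law. The learner must also succeed under that law, which will give a contradiction.

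\begin{lemma}[A de Finetti inequality for rare events]\label{l:df}
Let $\QQ$ be an exchangeable law on $\Zc^n$ with $\KL(\QQ,\mu^{\otimes n})\le L$. Let $1\le s\le n/2$ and let $\QQ_s$ be the law of $s$ coordinates. There is a random probability $\nu$ on $\Zc$ such that
\[
\E[\KL(\nu,\mu)]\le\frac{2L}n
\qquad\text{and}\qquad
\KL\big(\QQ_s,\E[\nu^{\otimes s}]\big)\le\frac{8s^2L}{n^2}.
\]
\end{lemma}

\begin{proof}
For $0\le j<n$, let $\nu_j$ be the law of $z_{j+1}$ given $z_1,\dots,z_j$ under $\QQ$, and put $a_j=\E[\KL(\nu_j,\mu)]$. The chain rule gives $\sum_ja_j\le L$. For $j\le i$, exchangeability gives $\E[\nu_i\mid z_1,\dots,z_j]=\nu_j$. Therefore $a_i-a_j=\E[\KL(\nu_i,\nu_j)]\ge0$. The sequence is nondecreasing, so
\begin{equation}\label{eq:aj}
a_j\le\frac L{n-j}\le\frac{2L}n\qquad\text{for }j\le n/2 .
\end{equation}
Let $J=\lfloor n/(2s)\rfloor\ge n/(4s)$. The differences $a_{j+s}-a_j$ for $j=0,s,\dots,(J-1)s$ sum to at most $2L/n$. Choose $j$ for which the difference is at most $8sL/n^2$, and set $\nu=\nu_j$. By the chain rule,
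\[
\E\Big[\KL\big(\mathrm{Law}(z_{j+1},\dots,z_{j+s}\mid z_1,\dots,z_j),\nu^{\otimes s}\big)\Big]
=\sum_{i=j}^{j+s-1}(a_i-a_j)\le\frac{8s^2L}{n^2}.
\]
The block $(z_{j+1},\dots,z_{j+s})$ has law $\QQ_s$, and joint convexity of $\KL$ finishes the proof.
\end{proof}

Conditioning on some coordinates to decorrelate the others is a known technique \citep{rt,bgk}. What we add is the use of \eqref{eq:aj}, which gains a factor $L/n$. For general exchangeable laws, approximation by iid mixtures is only guaranteed for $s\ll\sqrt n$ \citep{df}. Lemma~\ref{l:df} applies up to $s\approx n/\sqrt L$.

\subsection{Contributions and outline}

\begin{itemize}
\item Section~\ref{s:upper} replaces $m\log(1/\delta)$ in \eqref{eq:mult} by $m\sqrt{\log(1/\delta)}$, for every learning problem and every learner. The same holds for simultaneous estimation of all risks.
\item Section~\ref{s:lower} proves a matching lower bound, at fixed accuracy, for both tasks.
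\item Section~\ref{s:dep} shows that the additive form is always available for generalisation bounds under martingale dependence.
\end{itemize}
Appendix~\ref{a:back} lists the standard tools we use. Appendix~\ref{a:bounded} shows that the lower bound cannot occur for bounded losses. Appendix~\ref{a:proofs} contains the remaining proofs.

\section{A PAC-Bayesian booster for iid data}\label{s:upper}

\subsection{Main result}

\paragraph{Framework} A \emph{learner} is a measurable, possibly randomised, map $A$ from samples to posteriors. It is \emph{$(\eps,\delta)$-accurate for $\mu$ from $m$ observations} if $R_\mu(A(z_1,\dots,z_m))\le R_\mu^*+\eps$ with probability at least $1-\delta$ when the $z_i$ are iid with law $\mu$.

\paragraph{Definitions} Given $A$, $m\le n$ and $L\ge1$, split a sample of size $2n$ into two halves. The \emph{bagged prior} $P$ is the average of $A(z_{i_1},\dots,z_{i_m})$ over all ordered $m$-tuples of distinct indices in the first half, and over the randomness of $A$. Compute $\hat R$ from the second half as in Lemma~\ref{l:pb}, with $\lambda=5\sqrt{L/(nv)}$. Define the observable bound
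\[
\mathcal B(Q)=\hat R(Q)+\frac{\KL(Q,P)+L}{\lambda n}+\lambda v .
\]
Its minimiser is the Gibbs posterior $\hat Q\propto e^{-\lambda n\hat R}P$.

\begin{theorem}\label{t:upper}
Let $\mu\in\Dc_v$. Suppose that $A$ is $(\eps,1/4)$-accurate from $m$ observations for every probability $\nu\le2\mu$. Let $\delta\in(0,1)$, $L=\log(3/\delta)$ and $n\ge\max(32m\sqrt L,\,384L)$. With probability at least $1-\delta$ over $2n$ iid observations from $\mu$,
\[
R_\mu(\hat Q)\le\mathcal B(\hat Q)\le R_\mu^*+\eps+24\sqrt{\frac{vL}n}.
\]
In particular, let $0<\eps\le\sqrt v$. If some learner is $(\eps,1/4)$-accurate on $\Dc_{2v}$ from $m$ observations, then some learner is $(2\eps,\delta)$-accurate on $\Dc_v$ from
\[
2\Big\lceil32\,m\sqrt{\log(3/\delta)}+576\,\frac v{\eps^2}\log(3/\delta)\Big\rceil
\]
observations.
\end{theorem}

\textbf{Analysis of the bound.} The theorem needs no convexity, stability or capacity condition. The base learner is a black box, and the output comes with a certificate $\mathcal B(\hat Q)$ that is itself close to $R_\mu^*$. For example, suppose the expected excess risk on $\Dc_{2v}$ is at most $\sqrt{vd/m}$ for every $m$. Markov's inequality and Theorem~\ref{t:upper} give the rate
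\[
\sqrt{\frac{v\big(d\sqrt{\log(1/\delta)}+\log(1/\delta)\big)}n}
\]
up to a constant, for $\delta\le1/2$. Since $2d\sqrt L\le d^2+L$, the additive form \eqref{eq:additive} always holds with complexity $d^2$.

\textbf{Comparison with literature.} In this example, \eqref{eq:mult} gives $\sqrt{vd\log(1/\delta)/n}$. Learning a prior on half of the sample is standard \citep{parrado}. The new fact is that the bagged prior contains a good posterior with probability $1-\delta$ when it is built from only $O(m\sqrt{\log(1/\delta)}+\log(1/\delta))$ points. A factor $\sqrt{\log(1/\delta)}$ is known to be optimal in one specific problem of a different kind, identity testing \citep{dgpp}.

\subsection{Proof of Theorem~\ref{t:upper}}

The main step is a lower-tail inequality for U-statistics, in which the loss plays no role. For a measurable $\phi:\Zc^m\to[0,1]$ and $k\ge m$, let $U_k$ be the average of $\phi$ over all ordered $m$-tuples with distinct indices from $z_1,\dots,z_k$. We write $\chi^2(\nu,\mu)=\operatorname{Var}_\mu(d\nu/d\mu)$.

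\begin{lemma}\label{l:u}
Let $L\ge1$ and $n\ge\max(32m\sqrt L,384L)$. Suppose that $\E_{\nu^{\otimes m}}[\phi]\ge3/4$ for every probability $\nu\le2\mu$ with $\chi^2(\nu,\mu)\le48L/n$. Then
\[
\mu^{\otimes n}\big(U_n<e^{-10\sqrt L}\big)\le e^{-L}.
\]
\end{lemma}

\begin{proof}
Put $a=8L/n\le1/48$ and $u=\frac12\,3^{-6\sqrt L}$.

\emph{Step 1: every $\nu$ with $\KL(\nu,\mu)\le a$ satisfies $\nu^{\otimes2m}(U_{2m}\ge u)\ge3/8$.}
Such a law need not satisfy $\nu\le2\mu$, so we clip its density. Let $x=d\nu/d\mu$ and $y=\min(x,3/2)$. Pointwise,
\[
x-y\le3(\sqrt x-1)^2,\qquad(y-1)^2\le5(\sqrt x-1)^2 .
\]
The first inequality follows from $3(\sqrt x-1)^2-(x-\frac32)=2(\sqrt x-\frac32)^2$. The second follows from $|y-1|\le(1+\sqrt{3/2})\,|\sqrt x-1|$. Also $\int(\sqrt x-1)^2d\mu\le\KL(\nu,\mu)\le a$. Hence $\eta:=\int(x-y)\,d\mu\le3a\le1/16$, and the probability $\nu'=y\mu/(1-\eta)$ satisfies
\[
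\nu'\le2\mu,\qquad\chi^2(\nu',\mu)\le\frac{5a}{(1-\eta)^2}\le6a=\frac{48L}n .
\]
So the hypothesis applies to $\nu'$.

Since $\nu\ge(1-\eta)\nu'$, we can generate $2m$ iid points from $\nu$ as follows. Mark each index independently with probability $\eta$. Draw unmarked points from $\nu'$ and marked points from the normalised remainder. The number $r$ of marks has mean at most $6ma$. With probability at least $3/4$, therefore,
\[
r\le24ma\le\min\big(m/2,\ 6\sqrt L\big).
\]
Fix such a set of marks. The proportion of $m$-tuples that avoid it is
\[
\binom{2m-r}m\Big/\binom{2m}m=\prod_{i=0}^{r-1}\frac{m-i}{2m-i}\ge3^{-r}.
\]
The average of $\phi$ over these tuples lies in $[0,1]$ and has conditional mean at least $3/4$. It is thus at least $1/2$ with conditional probability at least $1/2$, and in that case $U_{2m}\ge u$. This proves Step~1.

\emph{Step 2: conditioning on failure.}
Suppose the event $\{U_n<e^{-10\sqrt L}\}$ has probability greater than $e^{-L}$. Let $\QQ$ be $\mu^{\otimes n}$ conditioned on it. The event is symmetric, so $\QQ$ is exchangeable, and $\KL(\QQ,\mu^{\otimes n})\le L$. Let $\nu$ be given by Lemma~\ref{l:df} with $s=2m$.

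By Markov's inequality, $\KL(\nu,\mu)\le a$ with probability at least $3/4$. By Step~1, the mixture $\E[\nu^{\otimes2m}]$ gives probability at least $9/32$ to $\{U_{2m}\ge u\}$. Moreover
\[
\KL\big(\QQ_{2m},\E[\nu^{\otimes2m}]\big)\le\frac{32m^2L}{n^2}\le\frac1{32},
\]
so the two laws are within $1/8$ in total variation by Pinsker's inequality. Hence $\QQ(U_{2m}\ge u)\ge5/32$. By exchangeability and $L\ge1$,
\[
\E_\QQ[U_n]=\E_\QQ[U_{2m}]\ge\frac5{64}\,3^{-6\sqrt L}>e^{-10\sqrt L}.
\]
This contradicts the definition of $\QQ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Write $\tau=\sqrt{vL/n}$. Call a posterior $Q$ \emph{good} if $R_\mu(Q)\le R_\mu^*+\eps+14\tau$. Let $\phi(z_1,\dots,z_m)$ be the probability, over the randomness of $A$, that $A(z_1,\dots,z_m)$ is good.

If $\chi^2(\nu,\mu)\le48L/n$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:shift}
\sup_h|R_\nu(h)-R_\mu(h)|\le\sqrt{v\,\chi^2(\nu,\mu)}\le7\tau .
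\end{equation}
A posterior with excess risk at most $\eps$ under such a $\nu$ is therefore good. So Lemma~\ref{l:u} applies, and with probability at least $1-e^{-L}$ the first half of the sample satisfies $U_n\ge e^{-10\sqrt L}$.

Fix such a first half. Let $Q^\circ$ be the average that defines $P$, conditioned on the output of $A$ being good. By linearity $Q^\circ$ is good. Also $Q^\circ\le P/U_n$, so $\KL(Q^\circ,P)\le10\sqrt L\le10L$. Apply Lemma~\ref{l:pb} to the second half. With probability at least $1-2e^{-L}$,
\[
R_\mu(\hat Q)\le\mathcal B(\hat Q)\le\mathcal B(Q^\circ)\le R_\mu(Q^\circ)+\frac{22L}{\lambda n}+\lambda v\le R_\mu(Q^\circ)+10\tau .
\]
The total failure probability is at most $3e^{-L}=\delta$, which proves the first claim. The second follows because $\nu\le2\mu$ and $\mu\in\Dc_v$ imply $\nu\in\Dc_{2v}$.
\end{proof}

\subsection{A corollary: uniform generalisation bounds}

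Lemma~\ref{l:u} also applies to the estimation of all risks at once. Here $\Hc$ is countable, to avoid questions of measurability.

\begin{corollary}\label{c:est}
Suppose an estimator $\tilde R$ based on $m$ observations satisfies $\sup_h|\tilde R(h)-R_\nu(h)|\le\eps$ with probability at least $3/4$, for every $\nu\in\Dc_{2v}$. Let $L=\log(4/\delta)$ and $n\ge\max(32m\sqrt L,384L)$. There is an estimator $\hat r$ based on $2n$ observations such that, for every $\mu\in\Dc_v$, with probability at least $1-\delta$, all posteriors $Q$ satisfy
\[
|\hat r(Q)-R_\mu(Q)|\le3\eps+42\sqrt{\frac{vL}n}.
\]
\end{corollary}

The proof is in Appendix~\ref{a:proofs}. It shows along the way that $\lceil Le^{10\sqrt L}\rceil$ random subsamples can replace the full average. This number is smaller than any fixed power of $1/\delta$ as $\delta\to0$.

\section{A matching lower bound with unbounded losses}\label{s:lower}

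\textbf{Main result.} The square root in Theorem~\ref{t:upper} is forced by some problems, whichever algorithm is used.

\begin{theorem}\label{t:lower}
Let $\eps\in(0,1)$, let $d\ge1$ be an integer and put $b=\lceil14/\eps^2\rceil$. There is a learning problem with finite $\Hc$ and $\Zc$ that has the following two properties.
\begin{enumerate}
\item[(i)] An estimator based on $m=2\lceil1000d/\eps^3\rceil$ observations satisfies $\sup_h|\tilde R(h)-R_\mu(h)|\le\eps$ with probability at least $3/4$, for every $\mu\in\Dc_4$. Its minimiser is a $(2\eps,1/4)$-accurate learner on $\Dc_4$.
\item[(ii)] Let $\delta<1/2$ and $L=\log(1/(2\delta))$. If a learner is $(1/3,\delta)$-accurate on $\Dc_2$ from $n$ observations, then
\[
n\ge\frac{d\sqrt L+L}{3\log b}.
\]
\end{enumerate}
\end{theorem}

\textbf{Analysis of the bound.} Fix $\eps$, as small as we like. Constant confidence costs $m=O(d)$ observations, and confidence $1-\delta$ costs $\Omega(m\sqrt L+L)$. This matches Theorem~\ref{t:upper} for all $d$ and $\delta\le1/4$, up to constants depending on $\eps$. It also matches Corollary~\ref{c:est}, since estimating all risks within $1/6$ gives a learner of accuracy $1/3$.

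Any guarantee of the form \eqref{eq:additive} for this problem, valid for all $n$ and $\delta$, must have a complexity of order at least $d^2$. To see this, take $L$ equal to that complexity in (ii). So the squaring of the complexity noted after Theorem~\ref{t:upper} is unavoidable.

The unbounded losses in the example serve one purpose: their second moments force the inputs to be spread out. They cannot be dispensed with, by Proposition~\ref{p:bounded}.

\textbf{Comparison with literature.} The construction combines the birthday paradox with the replicated secret sharing scheme of \citet{isn}. That restricting the family of data laws can produce behaviour absent from distribution-free learning is known from \citet{dkrz}.

\subsection{Proof of Theorem~\ref{t:lower}}

\paragraph{The problem.} Let $D=d^2$ and $N=Db$. The input space $\mathcal X$ consists of $D$ groups of $b$ points each. A \emph{transversal} is a set $I\subset\mathcal X$ with exactly one point in each group. A \emph{classifier} is a family of bits $f=(f_I)_I$ indexed by the transversals. It assigns to $x$ the label
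\[
f^x=(f_I)_{I\not\ni x}.
\]
An observation is a pair $z=(x,y)$, where $y$ is a possible label of $x$. The set $\Hc$ consists of all classifiers, together with one extra predictor $h_w$ for each $w\in\mathcal X$. The losses are
\[
\ell(f,(x,y))=\mathbf 1\{y\ne f^x\},\qquad
\ell(h_w,(x,y))=\sqrt{1+N\,\mathbf 1\{x=w\}} .
\]
A law with uniform input belongs to $\Dc_2$. Under a law in $\Dc_4$, each input has probability at most $3/N$. We use two facts.
\begin{enumerate}
\item[(a)] If $f_I\ne g_I$, then $f^x\ne g^x$ for all $x\notin I$.
\item[(b)] If $x\ne x'$ lie in the same group, then $f^x$ and $f^{x'}$ together determine $f$, because no transversal contains both points.
\end{enumerate}

\begin{proof}[Proof of (i)]
Let $\mu\in\Dc_4$ and $\alpha_f=\mu(y=f^x)$. Call $f$ \emph{heavy} if $\alpha_f\ge\eps$. By (a), the events $\{y=f^x\}$ for two different classifiers overlap in probability at most $3/b$. If there were $r=\lceil2/\eps\rceil\le3/\eps$ heavy classifiers, the union of their events would have probability at least $r\eps-3r^2/(2b)\ge2-27/28>1$. So there are at most $2/\eps$ heavy classifiers.

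Let $k=m/2$. From the first $k$ observations, list every classifier that agrees with two observations whose inputs are distinct and lie in one group. By (b), the list has at most $k^2/2$ entries.

Fix a heavy $f$, and let $W$ count the pairs of observations that put $f$ on the list. Let $p_x=\mu(\{(x,f^x)\})\le3/N$, and let $p_G$ be the sum of $p_x$ over a group $G$. A given pair is counted with probability
\[
\sum_Gp_G^2-\sum_xp_x^2\ge\frac{\alpha_f^2}D-\frac{3\alpha_f}N\ge\frac{\eps^2}{2D}.
\]
Thus $\E[W]\ge k^2\eps^2/(8D)$. Disjoint pairs are independent, each pair overlaps fewer than $2k$ others, and each group has probability at most $3/D$. Hence $\operatorname{Var}(W)\le(1+6k/D)\,\E[W]$. By Chebyshev's inequality and a union bound, some heavy classifier is missing from the list with probability at most
\[
\frac2\eps\cdot\frac{8D+48k}{k^2\eps^2}\le\frac18 .
\]

Estimate the risk of each listed classifier by its empirical risk on the other $k$ observations. By Hoeffding's inequality, one of these estimates errs by more than $\eps$ with probability at most $k^2e^{-2k\eps^2}$. This is below $1/8$, since $k\eps^2\ge100k^{1/3}$. Estimate every other risk by $1$. For a classifier that is not heavy the error is less than $\eps$. For $h_w$ it is at most $3/\sqrt N\le\eps$.
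\end{proof}

\begin{proof}[Proof of (ii)]
Let $\mu_f$ be the law of $(x,f^x)$ with $x$ uniform. Then $\mu_f\in\Dc_2$ and $R^*_{\mu_f}=0$. Draw $f$ uniformly at random, and then $n$ observations from $\mu_f$. The inputs are independent of $f$. Let $E$ be the event that they are all contained in some transversal.

On $E$, choose such a transversal $I$ as a function of the inputs, and let $f'$ be $f$ with the bit $f_I$ flipped. The classifiers $f$ and $f'$ give the same sample, and given the inputs they are equally likely. By (a), they give different labels to every $x\notin I$. Also $\ell(h_w,\cdot)\ge1$. So every posterior $Q$ satisfies
\[
R_{\mu_f}(Q)+R_{\mu_{f'}}(Q)\ge1-\frac1b>\frac23 .
\]
The learner therefore fails with conditional probability at least $1/2$ on $E$. It follows that $\PP(E)\le2\delta=e^{-L}$.

The event $E$ occurs if all inputs fall in one fixed transversal. Hence $b^{-n}\le e^{-L}$, that is, $L\le n\log b$. It also occurs if the inputs fall in different groups. For $n\le D/2$ this has probability $\prod_{i<n}(1-i/D)\ge e^{-n^2/D}$. Hence $n\ge\min(d\sqrt L,d^2/2)$.

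If $L\le d^2/4$, this gives $d\sqrt L\le n$. Otherwise $d\sqrt L\le2L\le2n\log b$. In both cases $d\sqrt L+L\le3n\log b$.
\end{proof}

\section{Application to dependent data}\label{s:dep}

The estimator of Theorem~\ref{t:lower}(i) relies on chance coincidences between observations, which dependent data can avoid. We now show that a bound which survives dependence never pays the factor $\sqrt{\log(1/\delta)}$. The proof again conditions on a rare event.

\paragraph{Framework} Let $\Hc$ and $\Zc$ be countable. A \emph{$v$-source} is a sequence $z_1,\dots,z_m$ adapted to a filtration $(\Fc_t)_{0\le t\le m}$, whose conditional laws $\mu_t=\mathrm{Law}(z_t\mid\Fc_{t-1})$ belong to $\Dc_v$ almost surely. As in \citet{hg} and \citet{dt}, the quantity of interest is the average conditional risk
\[
\bar R=\frac1m\sum_{t=1}^mR_{\mu_t}.
\]
A \emph{penalty} is any data-free function $\Psi$ from posteriors to $[0,\infty]$. It may be a function of $\KL(Q,P)$, of another divergence, or a constant.

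\begin{theorem}\label{t:dep}
Let $\Psi$ be a penalty. Suppose that some estimator $\tilde R$ satisfies, for every $2v$-source, with probability at least $3/4$,
\[
|\tilde R(Q)-\bar R(Q)|\le\Psi(Q)\quad\text{for all }Q.
\]
Then there is an estimator $\hat r:\Zc^m\to[0,\sqrt v]^{\Hc}$ such that, for every $v$-source and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|\hat r(Q)-\bar R(Q)|\le10\,\Psi(Q)+68\sqrt{\frac{v\log(2/\delta)}m}\quad\text{for all }Q.
\]
\end{theorem}

The proof is in Appendix~\ref{a:proofs}. The sample size is unchanged, and a single estimator serves all $\delta$. The estimator comes from a minimax argument and is not explicit. The horizon $m$ is fixed.

\textbf{Comparison with literature.} The bounds of \citet{hg} and \citet{cwr} are additive for penalties built from the KL divergence. Theorem~\ref{t:dep} gives additivity for every penalty that any method can attain. For example, let $\mathfrak R$ be the supremum over $2v$-sources of $\E\sup_h|\frac1m\sum_t\ell(h,z_t)-\bar R(h)|$. Markov's inequality allows $\Psi=4\mathfrak R$, which gives the error $40\,\mathfrak R+68\sqrt{v\log(2/\delta)/m}$. This is a counterpart, for dependent and nonstationary data, of the iid bounds of \citet{lmb} and \citet{or}.

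\section{Conclusion}

Under a second-moment assumption and at fixed accuracy, raising the confidence of an iid learner to $1-\delta$ takes $\Theta(m\sqrt{\log(1/\delta)}+\log(1/\delta))$ observations in the worst case. A Gibbs posterior over a bagged prior attains this order and certifies its own risk. For generalisation bounds valid under martingale dependence, the confidence term is always additive.

We leave two questions open. Our lower bound does not track the optimal dependence on the accuracy. Also, Theorem~\ref{t:dep} concerns generalisation bounds, and we do not know whether it extends to arbitrary learners, since dependent data offer no validation sample.

\begin{thebibliography}{99}\small
\bibitem[Aden-Ali et al.(2023)]{acsz} I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. \emph{FOCS}, 2023.
\bibitem[Bartl and Mendelson(2025)]{bm} D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. Preprint, 2025.
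\bibitem[Berta et al.(2024)]{bgk} M. Berta, L. Gavalakis and I. Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. \emph{ISIT}, 2024.
\bibitem[Breiman(1996)]{breiman} L. Breiman. Bagging predictors. \emph{Machine Learning}, 1996.
\bibitem[Catoni(2012)]{catoni} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2012.
\bibitem[Chugg et al.(2023)]{cwr} B. Chugg, H. Wang and A. Ramdas. A unified recipe for deriving (time-uniform) PAC-Bayes bounds. \emph{JMLR}, 2023.
\bibitem[Csisz\'ar(1984)]{csiszar} I. Csisz\'ar. Sanov property, generalized I-projection and a conditional limit theorem. \emph{Ann. Probab.}, 1984.
\bibitem[Davis et al.(2021)]{ddxz} D. Davis, D. Drusvyatskiy, L. Xiao and J. Zhang. From low probability to high confidence in stochastic convex optimization. \emph{JMLR}, 2021.
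\bibitem[Dawid and Tewari(2022)]{dt} A. P. Dawid and A. Tewari. On learnability under general stochastic processes. \emph{Harvard Data Science Review}, 2022. arXiv:2005.07605.
\bibitem[Diaconis and Freedman(1980)]{df} P. Diaconis and D. Freedman. Finite exchangeable sequences. \emph{Ann. Probab.}, 1980.
\bibitem[Diakonikolas et al.(2018)]{dgpp} I. Diakonikolas, T. Gouleakis, J. Peebles and E. Price. Sample-optimal identity testing with high probability. \emph{ICALP}, 2018.
\bibitem[Dudley et al.(1994)]{dkrz} R. M. Dudley, S. R. Kulkarni, T. Richardson and O. Zeitouni. A metric entropy bound is not sufficient for learnability. \emph{IEEE Trans. Inform. Theory}, 1994.
\bibitem[Dughmi et al.(2025)]{dky} S. Dughmi, Y. H. Kalayci and G. York. Is transductive learning equivalent to PAC learning? \emph{ALT}, 2025.
\bibitem[Fan(1953)]{fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 1953.
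\bibitem[Haddouche and Guedj(2023)]{hg} M. Haddouche and B. Guedj. PAC-Bayes generalisation bounds for heavy-tailed losses through supermartingales. \emph{TMLR}, 2023.
\bibitem[Haussler et al.(1991)]{hklw} D. Haussler, M. Kearns, N. Littlestone and M. K. Warmuth. Equivalence of models for polynomial learnability. \emph{Inform. and Comput.}, 1991.
\bibitem[Hoeffding(1963)]{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 1963.
\bibitem[Holland(2019)]{holland} M. Holland. PAC-Bayes under potentially heavy tails. \emph{NeurIPS}, 2019.
\bibitem[Hsu and Sabato(2016)]{hs} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.
\bibitem[Ito et al.(1987)]{isn} M. Ito, A. Saito and T. Nishizeki. Secret sharing scheme realizing general access structure. \emph{IEEE Globecom}, 1987.
\bibitem[Kuzborskij and Szepesv\'ari(2019)]{ks} I. Kuzborskij and C. Szepesv\'ari. Efron-Stein PAC-Bayesian inequalities. Preprint, 2019.
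\bibitem[Lugosi and Mendelson(2019a)]{lma} G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.}, 2019.
\bibitem[Lugosi and Mendelson(2019b)]{lmb} G. Lugosi and S. Mendelson. Near-optimal mean estimators with respect to general norms. \emph{Probab. Theory Related Fields}, 2019.
\bibitem[Marton(1986)]{marton} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 1986.
\bibitem[Minsker(2015)]{minsker} S. Minsker. Geometric median and robust estimation in Banach spaces. \emph{Bernoulli}, 2015.
\bibitem[Nemirovski and Yudin(1983)]{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Oliveira and Resende(2023)]{or} R. I. Oliveira and L. Resende. Trimmed sample means for robust uniform mean estimation and regression. Preprint, 2023.
\bibitem[Parrado-Hern\'andez et al.(2012)]{parrado} E. Parrado-Hern\'andez, A. Ambroladze, J. Shawe-Taylor and S. Sun. PAC-Bayes bounds with data dependent priors. \emph{JMLR}, 2012.
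\bibitem[Qian et al.(2024)]{qian} H. Qian, D. Ying, H. Lam and W. Yin. Subsampled ensemble can improve generalization tail exponentially. Preprint, 2024.
\bibitem[Raghavendra and Tan(2012)]{rt} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem[Sakhi et al.(2024)]{sakhi} O. Sakhi, I. Aouali, P. Alquier and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. \emph{NeurIPS}, 2024.
\bibitem[Shalev-Shwartz et al.(2010)]{ssss} S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 2010.
\bibitem[Yatracos(1985)]{yat} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 1985.
\end{thebibliography}

\appendix

\section{Some information-theoretic background}\label{a:back}

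We use the following standard facts.
\begin{itemize}
\item \emph{Change of measure:} $\E_Q[g]\le\KL(Q,P)+\log\E_P[e^g]$.
\item \emph{Conditioning:} $\KL(\PP(\cdot\mid E),\PP)=\log(1/\PP(E))$.
\item \emph{Comparisons:} $\mathrm{TV}(\nu,\mu)\le\sqrt{\KL(\nu,\mu)/2}$ and $\int(\sqrt{d\nu}-\sqrt{d\mu})^2\le\KL(\nu,\mu)$.
\item \emph{Chain rule:} if $(z_t)$ is adapted to a filtration and has conditional laws $q_t$ under $\QQ$ and $\mu_t$ under $\PP$, then $\sum_t\E_\QQ[\KL(q_t,\mu_t)]\le\KL(\QQ,\PP)$. Equality holds on the sequence space with its natural filtration.
\end{itemize}

\begin{theorem}[\citealp{fan}]\label{t:fan}
Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal S$ be a nonempty set. Let $F:K\times\mathcal S\to\mathbb R$ be convex and lower semicontinuous in its first argument. Suppose the family $\{F(\cdot,\sigma):\sigma\in\mathcal S\}$ is closed under convex combinations. Then $\min_K\sup_{\mathcal S}F=\sup_{\mathcal S}\min_KF$.
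\end{theorem}

\section{Comparison with bounded losses}\label{a:bounded}

For bounded losses and at fixed accuracy, the cost of confidence is additive. The statement below is close to the conversions of leave-one-out guarantees by \citet{acsz} and \citet{dky}. We include a short proof to show what is lost with unbounded losses: the learner is applied to an empirical law, which need not belong to $\Dc_{2v}$.

\begin{proposition}\label{p:bounded}
Let $0\le\ell\le1$, and let $A$ have expected excess risk at most $\eps$ from $m$ observations under every law. For every even $n$ there is a learner from $n$ observations whose excess risk is at most $\eps+2m/n+2\sqrt{L/n}$ with probability at least $1-e^{-L}$, for every law and every $L>0$.
\end{proposition}

\begin{proof}
For a finite sample $T$, let $B(T)$ be the average output of $A$ on $m$ draws with replacement from $T$. Put $j=n/2$, and let $\hat Q$ be the average of $B$ over all subsamples of size $j$.

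Take $T=(z_1,\dots,z_{j+1})$, and let $T^{-i}$ omit $z_i$. The draws hit index $i$ with probability at most $2m/n$, so $\mathrm{TV}(B(T),B(T^{-i}))\le2m/n$. The guarantee of $A$ for the empirical law of $T$ then gives, for every $h$,
\[
\frac1{j+1}\sum_i\ell(B(T^{-i}),z_i)\le\frac1{j+1}\sum_i\ell(h,z_i)+\eps+\frac{2m}n .
\]
Suppose the conclusion fails with probability greater than $e^{-L}$, and let $\QQ$ be $\mu^{\otimes n}$ conditioned on failure. This law is exchangeable, so
\[
\E_\QQ[\ell(B(z_1,\dots,z_j),z_{j+1})]\le\E_\QQ[\ell(h,z_{j+1})]+\eps+\frac{2m}n .
\]
By \eqref{eq:aj} and Pinsker's inequality, replacing the conditional law of $z_{j+1}$ by $\mu$ changes each side by at most $\sqrt{L/n}$. Hence $\E_\QQ[R_\mu(\hat Q)]\le R_\mu^*+\eps+2m/n+2\sqrt{L/n}$, which contradicts the definition of $\QQ$.
\end{proof}

\section{Proofs}\label{a:proofs}

\subsection{Proof of Corollary~\ref{c:est}}

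\begin{proof}
Put $\tau=\sqrt{vL/n}$ and $\eps'=\eps+7\tau$. Clip the values of $\tilde R$ to $[0,\sqrt v]$, which cannot increase its distance to $R_\mu$. Let $\phi$ be the probability that the clipped estimate is within $\eps'$ of $R_\mu$ in supremum norm. By \eqref{eq:shift}, Lemma~\ref{l:u} applies.

Run the estimator on $M=\lceil Le^{10\sqrt L}\rceil$ independent random $m$-tuples of distinct indices from the first half, obtaining $r_1,\dots,r_M$. With probability at least $1-2e^{-L}$, one of these, say $r^\circ$, is within $\eps'$ of $R_\mu$.

We select a candidate by the minimum distance method of \citet{yat}. For each pair $(i,j)$, choose a predictor $h_{ij}$ with $|r_i(h_{ij})-r_j(h_{ij})|\ge\|r_i-r_j\|_\infty-\tau$. Apply Lemma~\ref{l:pb} to the second half, with the uniform prior on these predictors and $\lambda=5\sqrt{L/(nv)}$. Since $\log(M^2)\le22L$, with probability at least $1-2e^{-L}$ we have $|\hat R(h_{ij})-R_\mu(h_{ij})|\le10\tau$ for all $i,j$.

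Let $\hat r$ be the candidate that minimises $\max_{i,j}|r(h_{ij})-\hat R(h_{ij})|$. This maximum is at most $\eps'+10\tau$ for $r^\circ$, and so also for $\hat r$. Evaluating at the predictor chosen for this pair gives $\|\hat r-r^\circ\|_\infty\le2\eps'+21\tau$. Therefore $\|\hat r-R_\mu\|_\infty\le3\eps'+21\tau=3\eps+42\tau$. Averaging over $h\sim Q$ gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{t:dep}}

We may assume that $\Dc_v$ contains some law $\mu_0$. For $r,r'\in[0,\sqrt v]^{\Hc}$, define
\[
Y(r,r')=\sup_Q\big(|r(Q)-r'(Q)|-10\Psi(Q)\big)_+ .
\]
This function is bounded, convex, and lower semicontinuous for the product topology. The main step compares two descriptions of the same sample.

\begin{lemma}\label{l:two}
Assume the hypothesis of Theorem~\ref{t:dep}. Suppose that, under $\PP$, the sample is a $v$-source for each of two filtrations $(\Fc_t)$ and $(\Fc'_t)$, with average risks $\bar R$ and $\bar R'$. Then for all $x>0$,
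\[
\PP\big(Y(\bar R,\bar R')>x\big)\le\exp\Big(-\frac{mx^2}{2304\,v}\Big).
\]
\end{lemma}

\begin{proof}
Primes denote objects attached to the second filtration. We may assume the probability is positive, and we write it as $e^{-k}$. Conditioning on the event may destroy the moment condition. We restore it for both filtrations at once by rejecting observations.

\emph{Step 1: rejection.}
We define a law $\QQ$ for the outcome $\omega$ together with bits $B_1,\dots,B_m$. Draw $\omega$ from $\PP$ conditioned on $\{Y(\bar R,\bar R')>x\}$. Suppose $B_1,\dots,B_{t-1}$ have been defined. Let $\Gc_{t-1}$ be generated by $\Fc_{t-1}$ and these bits, and let $q_t$ be the law of $z_t$ given $\Gc_{t-1}$ under $\QQ$. Define $\Gc'_{t-1}$ and $q'_t$ likewise. Given $\omega$ and the earlier bits, let $B_t=1$ with probability $w_t/5$, where
\[
w_t=\min\Big(1,\ \frac{2\mu_t(z_t)}{q_t(z_t)},\ \frac{2\mu'_t(z_t)}{q'_t(z_t)}\Big).
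\]
All expectations below are under $\QQ$.

\emph{Step 2: the bits carry little information.}
Let $T=\KL(\QQ,\PP\otimes\mathrm{Ber}(1/5)^{\otimes m})$ and $V=\sum_t\E[1-w_t]\le m$. By convexity,
\[
\KL(\mathrm{Ber}(w/5),\mathrm{Ber}(1/5))\le(1-w)\log(5/4)\le(1-w)/4 .
\]
The chain rule therefore gives $T\le k+V/4$.

Under the reference measure, the law of $z_t$ given $\Gc_{t-1}$ is $\mu_t$. Hence $\sum_t\E[\KL(q_t,\mu_t)]\le T$, and the same holds with primes. From $(u-2)_+\le u\log u-u+1$ we get
\[
\E\Big[\Big(1-\frac{2\mu_t(z_t)}{q_t(z_t)}\Big)_+\Big]=\E\Big[\sum_z(q_t(z)-2\mu_t(z))_+\Big]\le\E[\KL(q_t,\mu_t)].
\]
Adding the primed inequality gives $V\le2T$. Consequently $T\le2k$ and $V\le4k$.

\emph{Step 3: the repaired sample.}
Let $\tilde z_t=z_t$ if $B_t=1$, and otherwise let $\tilde z_t$ be a fresh independent draw from $\mu_0$. We add these draws to both filtrations as they are made. Put $\beta_t(z)=\E[w_t\mathbf 1\{z_t=z\}\mid\Gc_{t-1}]$. Then $\beta_t\le\min(q_t,2\mu_t)$, and the conditional law of $\tilde z_t$ is
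\[
\tfrac15\beta_t+\big(1-\tfrac15\beta_t(\Zc)\big)\mu_0\in\Dc_{2v}.
\]
So $(\tilde z_t)$ is a $2v$-source. Its average risk is $\frac15\bar R+\frac45R_{\mu_0}+\frac15\xi$, where
\[
\xi(h)=\frac1m\sum_t\sum_z(\beta_t(z)-\mu_t(z))\big(\ell(h,z)-R_{\mu_0}(h)\big).
\]
Since $\ell\ge0$, the last factor has second moment at most $2v$ under $\mu_t$. Also $\sqrt{\beta_t}+\sqrt{\mu_t}\le(1+\sqrt2)\sqrt{\mu_t}$. The Cauchy--Schwarz inequality gives
\[
\|\xi\|_\infty\le\frac{(1+\sqrt2)\sqrt{2v}}m\sum_t\big\|\sqrt{\beta_t}-\sqrt{\mu_t}\big\|_2 .
\]
We have $\|\sqrt{\beta_t}-\sqrt{q_t}\|_2^2\le\sum_z(q_t(z)-\beta_t(z))=\E[1-w_t\mid\Gc_{t-1}]$ and $\|\sqrt{q_t}-\sqrt{\mu_t}\|_2^2\le\KL(q_t,\mu_t)$. By the triangle inequality, Jensen's inequality and Step~2,
\[
\E\|\xi\|_\infty\le(1+\sqrt2)\sqrt{2v}\;\frac{\sqrt{4k}+\sqrt{2k}}{\sqrt m}\le12\sqrt{\frac{vk}m}.
\]
The same sample $(\tilde z_t)$ is a $2v$-source for the second filtration, with the same bound for $\xi'$.

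\emph{Step 4: conclusion.}
Apply $\tilde R$ to $(\tilde z_t)$. With probability at least $1/2$, its guarantee holds for both filtrations. In that case the two average risks differ by at most $2\Psi(Q)$ at every $Q$, so
\[
x<Y(\bar R,\bar R')\le\|\xi\|_\infty+\|\xi'\|_\infty .
\]
Taking expectations gives $x/2\le24\sqrt{vk/m}$, that is, $k\ge mx^2/(2304v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dep}]
Let $K=[0,\sqrt v]^{\Hc\times\Zc^m}$ be the set of estimators. It is convex, compact and metrisable. Let $\mathcal S$ be the set of joint laws of $(z_1,\dots,z_m,\bar R)$ that arise from $v$-sources. Define
\[
F(\hat r,\sigma)=\E_\sigma\exp\Big(\frac{m\,Y(\hat r(z_1,\dots,z_m),\bar R)^2}{4608\,v}\Big).
\]
This is bounded and convex in $\hat r$, and lower semicontinuous in $\hat r$ by Fatou's lemma. A mixture of two $v$-sources is a $v$-source once the choice between them is included in $\Fc_0$. So Theorem~\ref{t:fan} applies.

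Fix a $v$-source. By the tower property, the sample is also a $v$-source for its natural filtration. The corresponding average risk $\bar R'$ is a function of the sample, and so defines an element of $K$. Integrating the tail bound of Lemma~\ref{l:two} shows that this element has $F\le2$.

By Theorem~\ref{t:fan}, a single $\hat r\in K$ has $F(\hat r,\sigma)\le2$ for all $\sigma\in\mathcal S$. Markov's inequality then gives $Y(\hat r,\bar R)\le\sqrt{4608\,v\log(2/\delta)/m}$ with probability at least $1-\delta$. Since $\sqrt{4608}<68$, the theorem follows.
\end{proof}

\end{document}
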